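\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\win}{{\sf win}}
\newcommand{\lose}{{\sf lose}}
\newcommand{\unpop}{{\sf unpop}}
\newcommand{\full}{{\sf full}}

\title{Bounding the Unpopularity Factor of $b$-Matchings\\ with Lexicographic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bipartite many-to-many matchings with strict two-sided preferences, where every agent has one vote and compares sets of partners lexicographically. Csáji, Király and Yokoi showed that a popular matching need not exist in this model. We determine how large a majority is needed to restore existence. If all capacities are at most $q$, then the least unpopularity factor is $q^{(1-o(1))q}$ in the worst case. For every sufficiently large $q$, we construct an instance in which every matching loses some election by a ratio greater than $(q/(6\ln q))^q$. Conversely, we give a polynomial-time algorithm whose output has unpopularity factor less than $15q^q$, whatever the number of agents. No such guarantee extends to matroid constraints: with partition matroids of rank two, the least unpopularity factor can be linear in the number of agents.
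\end{abstract}

\section{Introduction}

A matching is \emph{popular} if no other matching defeats it in an election in which the agents are the voters. In the marriage model of Gale and Shapley \cite{GS62}, such a matching always exists, because stable matchings are popular \cite{Gar75}. When agents can have several partners, one has to decide how they vote. Brandl and Kavitha \cite{BK19} and Nasre and Rawat \cite{NR17} let an agent cast a vote for each partner that changes. Kamiyama \cite{Kam20} carried this rule over to matroid constraints, and Csáji, Király and Yokoi \cite{CKY24} proved that a largest popular matching can then be computed efficiently for all matroids.

The last paper also studies the rule that gives every agent a single vote, cast according to the best partner on which the two matchings differ. The resulting notion is called \emph{lexicographic popularity}. The authors exhibit an instance with seven agents and no lexicographically popular $b$-matching, and they prove that deciding existence is coNP-hard even with capacities at most three. Nasre and Rawat \cite{NR17} had noted that stability does not imply popularity under this rule. Hardness results for one-sided lexicographic preferences are due to Paluch \cite{Pal14} and Csáji \cite{Csa24}, while Biró and Csáji \cite{BC22} studied the strong core and Pareto optimality in the two-sided model.

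These results leave open how badly existence can fail. The standard measure is the \emph{unpopularity factor} of McCutchen \cite{McC08}: the largest ratio by which a matching loses an election. A matching is popular exactly if its factor is at most one. For example, Huang and Kavitha \cite{HK13} showed that in the roommates model with $n$ agents and strict preferences, the least unpopularity factor is $\Theta(\log n)$ in the worst case. For two-sided lexicographic $b$-matchings, the example in \cite{CKY24} gives a lower bound of two, and Pareto optimality gives an upper bound of $n-1$. We are not aware of better bounds in the literature.

In this paper, we show that \emph{the least unpopularity factor is bounded in terms of the capacities alone, but the bound has to grow faster than exponentially}. Throughout, graphs are simple, instances are bipartite, preferences are strict, and voting is lexicographic.

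\begin{theorem}\label{thm:lower}
For every sufficiently large integer $q$, there is an instance with all capacities equal to $q$ in which every $b$-matching has unpopularity factor greater than
\[\Big(\frac{q}{6\ln q}\Big)^{q}.\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Given an instance with all capacities at most $q$, one can find in polynomial time a $b$-matching whose unpopularity factor is less than $2\prod_{j=1}^{q}(2j+1)$, and hence less than $15q^q$.
\end{theorem}

Let $f(q)$ be the supremum of the least unpopularity factor over all instances with capacities at most $q$. The two theorems give $f(q)=q^{(1-o(1))q}$. Two short arguments put this in context. If the agents on one side have capacity one, then the corresponding supremum is exactly $q$ (Proposition~\ref{prop:hr}). If capacities are replaced by matroids, then the worst case is $\Theta(n)$ already for partition matroids of rank two (Proposition~\ref{prop:matroid}). Thus capacities and matroids, which admit the same existence theorem under the main voting rule of \cite{CKY24}, behave differently under the lexicographic one.

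The proof of Theorem~\ref{thm:lower} uses duality to attach prices to any matching with a small unpopularity factor. In our instance, these prices force the matching to contain few walks of a certain kind. We then contradict this by a counting result, which does not involve matchings and which we state here.

Consider an orientation of a graph in which every vertex $v$ has a linear order $\succ_v$ on its out-neighbors. A walk $v_0v_1\dots v_k$ $(k\geq 1)$ in the underlying undirected graph is \emph{descending} if, for each $0<i<k$, we have $v_{i+1}\neq v_{i-1}$ and one of the following holds:
\begin{itemize}
\item[(D1)] $v_{i+1}$ is an in-neighbor of $v_i$;
\item[(D2)] $v_{i-1}$ and $v_{i+1}$ are out-neighbors of $v_i$, and $v_{i-1}\succ_{v_i}v_{i+1}$.
\end{itemize}

\begin{theorem}\label{thm:walks}
Let $q\geq 10$ and $L=1+\ln q$. Take any orientation, with any orders on the out-neighborhoods, of a graph with $n\geq 1$ vertices, maximum degree at most $q$, and at least $(q-1)n/2$ edges. Then there are adjacent vertices $u,v$ such that the (possibly infinite) number of descending walks beginning with $uv$ is at least
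\[\frac{1}{2e^{q}}\Big(\frac{q-L}{2L}\Big)^{q-L}.\]
\end{theorem}

Theorem~\ref{thm:walks} is in the spirit of the work of Graham and Kleitman \cite{GK73} on monotone trails in edge-ordered graphs, although it concerns the number of walks and not their length. The algorithm behind Theorem~\ref{thm:upper} lets an agent reject proposals in a phase only if proposers take all its remaining capacity. This resembles the assignment of two applicants to each contested house by Connor et al.~\cite{CLN25}. We find these agents by a monotone fixed point argument, a method familiar from Fleiner \cite{Fle03}. The analysis uses a dual certificate, as is customary for popular matchings since Kavitha, Mestre and Nasre \cite{KMN11}.

Section~\ref{sec:voting} contains the definitions and examines stable matchings. We prove Theorem~\ref{thm:walks} in Section~\ref{sec:walks} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The algorithm is given in Section~\ref{sec:algorithm}, and Section~\ref{sec:matroid} deals with matroid constraints.

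\section{Lexicographic voting and the unpopularity factor}\label{sec:voting}

An \emph{instance} consists of a bipartite graph $G=(U,W;E)$, whose vertices are the \emph{agents}, together with a positive integer capacity $b(v)$ and a linear order $\succ_v$ on the incident edges for each agent $v$. We also view $\succ_v$ as an order on the neighbors of $v$. For $F\subseteq E$, we write $F(v)$ for the set of edges of $F$ at $v$, and $V(F)$ for the set of endpoints of $F$. A \emph{$b$-matching} is a set $\mu\subseteq E$ with $|\mu(v)|\leq b(v)$ for all $v$. If equality holds, then $v$ is \emph{saturated}.

Suppose that $\mu$ is replaced by a $b$-matching $\nu$. An agent $v$ with $\mu(v)\neq\nu(v)$ is a \emph{winner} if its best edge in the symmetric difference of $\mu(v)$ and $\nu(v)$ belongs to $\nu$, and a \emph{loser} otherwise. Let $\win(\nu,\mu)$ and $\lose(\nu,\mu)$ be the numbers of winners and losers. The \emph{unpopularity factor} of $\mu$ is
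\[\unpop(\mu)=\inf\{\,R\geq 0:\ \win(\nu,\mu)\leq R\cdot\lose(\nu,\mu)\text{ for every $b$-matching }\nu\,\},\]
where $\inf\emptyset=\infty$. So $\mu$ is lexicographically popular in the sense of \cite{CKY24} if and only if $\unpop(\mu)\leq 1$. Adding an edge creates two winners and no loser, and hence every $b$-matching with a finite factor is inclusionwise maximal.

A $b$-matching $\mu$ is \emph{stable} if every edge $e\notin\mu$ has a saturated endpoint that prefers all its edges in $\mu$ to $e$. Stable $b$-matchings always exist. In many-to-one markets, they give the best possible worst-case guarantee.

\begin{proposition}\label{prop:hr}
Suppose that $b(u)=1$ for $u\in U$ and $b(w)\leq q$ for $w\in W$. Then every stable $b$-matching has unpopularity factor at most $q$. For every $R<q$, there is such an instance in which all $b$-matchings have factor greater than $R$.
\end{proposition}
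\begin{proof}
Let $\mu$ be stable and let $\nu$ be any $b$-matching. For each $w\in W$ with $\mu(w)\neq\nu(w)$, form a group consisting of $w$ and its new partners. The groups are disjoint, have at most $q+1$ members each, and cover all winners. It is enough to find a loser in each group. If $w$ is a winner, let $uw$ be its best new edge. Then $w$ is unsaturated in $\mu$ or prefers $uw$ to an edge of $\mu(w)$, so $u$ is a loser by stability.

For the second statement, take a complete bipartite graph with $|U|=kq$ and with $k$ agents of capacity $q$ in $W$. Let all agents of $U$ have the order $w_1\succ\dots\succ w_k$. A maximal $b$-matching saturates everyone. Moving the partners of $w_i$ to $w_{i-1}$ for all $i$, cyclically, creates at least $q(k-1)$ winners and at most $q+k$ losers. The ratio of these numbers tends to $q$ as $k$ grows.
\end{proof}

As soon as both sides have capacity two, stability gives no constant bound.

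\begin{example}\label{ex:stable}
Take the complete bipartite graph on $u_1,\dots,u_{2k}$ and $w_1,\dots,w_{2k}$, with all capacities two, where everyone prefers smaller indices. Let $\mu$ join both of $u_{2i-1},u_{2i}$ to both of $w_{2i-1},w_{2i}$ for each $i$. It is stable and saturates every agent, so it is a maximum popular matching under the voting rule of \cite{BK19,CKY24}. However, for $\nu=\{\,u_iw_{i-2},\,u_{i-2}w_i: 3\leq i\leq 2k\,\}$, all agents with index at least three are winners. Hence $\unpop(\mu)\geq k-1$.
\end{example}

\section{Proof of Theorem \ref{thm:walks}}\label{sec:walks}

For adjacent vertices $u$ and $v$, let $a(u,v)$ be the number of descending walks beginning with $uv$. We may assume that all these numbers are finite. We write $v\to w$ for an edge oriented from $v$ to $w$, and define
\[H(w)=1+\sum_{v:\,v\to w}a(w,v).\]
If $v\to w$, then the walk $vw$ can only be continued by (D1). Therefore
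\begin{equation}\label{eq:H}
a(v,w)+a(w,v)=H(w)\qquad\text{whenever }v\to w.
\end{equation}
In particular, $\max H\leq 2\max a$. Put $h(w)=\ln H(w)\geq 0$ and $\Lambda=\max h$. It suffices to prove
\begin{equation}\label{eq:goal}
\Lambda+q\geq (q-L)\ln\frac{q-L}{2L}.
\end{equation}
This is clear if $\Lambda>q\ln q$, so we assume that $\Lambda+q\leq qL$.

\begin{claim}\label{cl:next}
Let $w_1\succ_v\dots\succ_v w_d$ be the out-neighbors of $v$, and set $w_{d+1}=v$. Then $a(w_j,v)=H(w_{j+1})$ for $1\leq j\leq d$.
\end{claim}
\begin{proof}
The walk $w_jv$ can stop, continue by (D1), or continue by (D2). Thus
\[a(w_j,v)=H(v)+\sum_{j<i\leq d}a(v,w_i).\]
This settles the case $j=d$. For $j<d$, it gives $a(w_j,v)=a(w_{j+1},v)+a(v,w_{j+1})$, which equals $H(w_{j+1})$ by \eqref{eq:H}.
\end{proof}

Define the \emph{drop} of an edge $v\to w$ as $\delta(vw)=\ln\big(H(w)/a(w,v)\big)>0$. In the notation of the claim, $\delta(vw_j)=h(w_j)-h(w_{j+1})$, and hence
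\begin{equation}\label{eq:telescope}
\sum_{i=j}^{d}\delta(vw_i)=h(w_j)-h(v).
\end{equation}
In particular, $h(v)<h(w)$ whenever $v\to w$. By the definition of $H$, the values $\exp(-\delta)$ on the edges entering a given vertex add up to less than one. So
\begin{equation}\label{eq:exp}
\sum_{v\to w}\exp(-\delta(vw))\leq n,
\end{equation}
where the sum is over all edges.

List the vertices in nondecreasing order of $h$, and let $h_1\leq\dots\leq h_n=\Lambda$ be their values. Choose $k\in\{1,\dots,n\}$ minimizing $(h_k+q)/k$, and let $X$ consist of the first $k$ vertices. Since
\[\frac qk\leq\frac{h_k+q}{k}\leq\frac{\Lambda+q}{n}\leq\frac{qL}{n},\]
we have $k\geq n/L$. Moreover, $h_i+q\geq i(h_k+q)/k$ for all $i$. Summing over $i\leq k$ yields
\begin{equation}\label{eq:average}
2\sum_{v\in X}h(v)\geq k(h_k-q).
\end{equation}

Let $F^+$ and $F^-$ be the sets of edges with tail in $X$ and with head in $X$, respectively. By \eqref{eq:telescope}, the total drop of $F^+$ satisfies $\delta(F^+)\leq\sum_{v\in X}(\Lambda-h(v))$. The tail $v$ of an edge in $F^-$ has $h(v)<h_k$, so it lies in $X$. Applying \eqref{eq:telescope} with $w_j$ being the best out-neighbor of $v$ in $X$, we get $\delta(F^-)\leq\sum_{v\in X}(h_k-h(v))$. Together with \eqref{eq:average}, these bounds give
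\begin{equation}\label{eq:dropupper}
\delta(F^+)+\delta(F^-)\leq k(\Lambda+q).
\end{equation}

Let $m=|F^+|+|F^-|$, which is the sum of the degrees in $X$. All degrees are at most $q$ and their total is at least $qn-n$, so
\[m\geq qk-n\geq (q-L)k,\qquad \frac{m}{2n}\geq\frac{q-L}{2L}\geq 1,\]
where the last inequality uses $q\geq 10$. The multiset union of $F^+$ and $F^-$ has $m$ members, and the sum of $\exp(-\delta)$ over it is at most $2n$ by \eqref{eq:exp}. Jensen's inequality now implies
\[\delta(F^+)+\delta(F^-)\geq m\ln\frac{m}{2n}\geq (q-L)k\ln\frac{q-L}{2L}.\]
Comparing this with \eqref{eq:dropupper} proves \eqref{eq:goal}, and hence the theorem.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{Construction}

Let $q$ be large enough that $q\geq 10$ and $R:=(q/(6\ln q))^q\geq 1$. Put
\[K=\lceil qR\rceil,\qquad s=4K+2,\]
and let $r$ be the least power of two with $r\geq 16q(2K+1)$. The \emph{labels} are the $r^2$ vectors of dimension $2\log_2 r$ over the two-element field. We fix an arbitrary linear order on them.

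For each label $x$, we create a set $U_x$ of $t$ agents and a set $W_x$ of $t$ agents, where $t$ will be chosen sufficiently large in terms of $q$. These $2r^2$ sets are called \emph{cells}. The graph is the complete bipartite graph between $U=\bigcup_xU_x$ and $W=\bigcup_xW_x$. It has $n=2r^2t$ agents, all of capacity $q$.

We say that $U_x$ \emph{points to} $W_y$ if $\langle x,y\rangle=0$, and that $W_y$ points to $U_x$ if $\langle x,y\rangle=1$. An agent points to the cells that its own cell points to. Each agent ranks the cells of the opposite side as follows: first come the cells it points to, in the order of their labels, and then the other cells, in any order. Its preference order is obtained by ordering the agents within each cell arbitrarily.

We orient every edge $vw$ as $v\to w$ if $v$ points to the cell of $w$. Together with the preferences, this defines descending walks in every subgraph. The inner product is used only through the following property.

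\begin{claim}\label{cl:hit}
Given $r$ cells on one side, at most $r$ cells of the other side point to none of them.
\end{claim}
\begin{proof}
The $r$ given labels span a space of dimension at least $\log_2r$. Pointing to none of the cells prescribes the inner product with each of these labels. The resulting linear system has at most $r^2/r$ solutions.
\end{proof}

The main step is the next lemma.

\begin{lemma}\label{lem:few}
If $t$ is sufficiently large, then every $b$-matching $\mu$ with $\unpop(\mu)\leq R$ has a subset $\mu'$ of at least $(q-1)n/2$ edges such that, for all agents $u$ and $v$, fewer than $s$ descending walks of $\mu'$ begin with $uv$.
\end{lemma}

We first derive Theorem~\ref{thm:lower} from it. If some $b$-matching had factor at most $R$, then Theorem~\ref{thm:walks}, applied to the graph $(U\cup W,\mu')$, would give
\[4\lceil qR\rceil+2>\frac{1}{2e^{q}}\Big(\frac{q-L}{2L}\Big)^{q-L}.\]
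As $q\to\infty$, the $q$-th root of the left side is $(1+o(1))\,q/(6\ln q)$, and that of the right side is $(1+o(1))\,q/(2e\ln q)$. Since $2e<6$, the inequality fails for all sufficiently large $q$.

It remains to prove Lemma~\ref{lem:few}. For the rest of the section, $\mu$ is a $b$-matching with $\unpop(\mu)\leq R$.

\subsection{Plans and prices}

A \emph{plan} is a pair $(D,\tau)$, where $D\subseteq\mu$ satisfies $1\leq|D|\leq s$, and $\tau$ assigns to each $v\in V(D)$ a cell that $v$ strictly prefers to the cells of all its partners in $D$. Two plans are \emph{disjoint} if their sets $V(D)$ are disjoint.

The intention is to delete $D$, after which each $v\in V(D)$ requests one new partner in $\tau(v)$ and offers its other $|D(v)|-1$ vacated places to whoever wants them. The \emph{excess demand} for a cell $C$ is therefore
\[y(C)=|\{\,v\in V(D):\tau(v)=C\,\}|-\sum_{v\in C\cap V(D)}\big(|D(v)|-1\big).\]
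We call $(|D|,y)$ the \emph{profile} of the plan. All profiles belong to the finite set $\mathcal P$ of integer pairs $(d,y)$ with $1\leq d\leq s$ and $\|y\|_\infty\leq 2s$. This set does not depend on $t$ or $\mu$. We write $\alpha^+=\max\{\alpha,0\}$.

\begin{claim}\label{cl:realize}
If $(d,y)$ is the sum of the profiles of some pairwise disjoint plans, then
\begin{equation}\label{eq:realize}
d\leq K\Big(\sum_C y(C)^++2r^2q^2\Big).
\end{equation}
\end{claim}
\begin{proof}
Let $D$ be the union of the edge sets of the plans, and let $\tau$ be the combined assignment. Start from $\nu=\mu\setminus D$, give each $v\in V(D)$ exactly $|D(v)|-1$ offers, and call all these agents unserved. Repeat the following step as long as possible. Choose an unserved agent $v$ and an agent $w\in\tau(v)$ with an unused offer such that $vw\notin\nu$; add $vw$ to $\nu$, declare $v$ served, and use up one offer of $w$.

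No degree in $\nu$ exceeds the corresponding degree in $\mu$, so $\nu$ is a $b$-matching. The edge that serves $v$ is better for $v$ than all edges in $D(v)$, and it is not in $\mu\setminus D$. Hence every served agent is a winner. Agents outside $V(D)$ are unaffected. If $\ell$ agents remain unserved, then $\unpop(\mu)\leq R$ implies $|V(D)|-\ell\leq R\ell$. Consequently,
\[d\leq \frac q2\,|V(D)|\leq\frac q2\,(R+1)\ell\leq K\ell.\]

Suppose that an agent $v$ with $\tau(v)=C$ remains unserved. Every unused offer in $C$ then belongs to a partner of $v$ in $\nu$, so there are at most $q^2$ such offers. The number of unserved requests for $C$ equals $y(C)$ plus the number of unused offers in $C$. It is therefore at most $y(C)^++q^2$. Summing over the $2r^2$ cells gives the required bound on $\ell$.
\end{proof}

For a function $p$ on the cells, we write $p(v)$ for its value on the cell containing $v$.

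\begin{lemma}\label{lem:prices}
There is a number $z$, depending only on $q$, with the following property. There are a set $Z$ of at most $z$ agents and prices $p(C)\in[0,K]$ for the cells such that every plan $(D,\tau)$ with $V(D)\cap Z=\emptyset$ satisfies
\begin{equation}\label{eq:prices}
\sum_{vw\in D}\big(1+p(v)+p(w)\big)\leq\sum_{v\in V(D)}\big(p(v)+p(\tau(v))\big).
\end{equation}
\end{lemma}
\begin{proof}
For a plan with profile $(d,y)$, inequality \eqref{eq:prices} says that $d\leq p\cdot y$. Call a set $\mathcal A\subseteq\mathcal P$ \emph{priceable} if some vector $p$ with entries in $[0,K]$ satisfies $d\leq p\cdot y$ for all $(d,y)\in\mathcal A$.

Suppose that $\mathcal A$ is not priceable. By the minimax theorem, some convex combination $(d,y)$ of its members satisfies
\[0<\min_p\,(d-p\cdot y)=d-K\sum_Cy(C)^+.\]
By continuity, we may take the coefficients to be rational. Multiplying them by a suitable large integer, we obtain a finite multiset of members of $\mathcal A$ whose sum violates \eqref{eq:realize}. Fix one such multiset for each non-priceable subset of $\mathcal P$, and let the positive integer $Q$ bound their sizes. Then $Q$ depends only on $q$.

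Now let $\mathcal A$ be the set of profiles that are shared by at least $2sQ$ pairwise disjoint plans for $\mu$. Any multiset of at most $Q$ members of $\mathcal A$ can be realized by pairwise disjoint plans. Indeed, we can choose the plans one at a time, as those already chosen cover fewer than $2sQ$ agents. By Claim~\ref{cl:realize}, the set $\mathcal A$ must be priceable. Let $p$ be a corresponding price vector.

For each profile outside $\mathcal A$, take a maximal family of pairwise disjoint plans with that profile. Let $Z$ consist of all agents covered by these families. Then $|Z|\leq z:=4s^2Q|\mathcal P|$. By maximality, every plan avoiding $Z$ has its profile in $\mathcal A$, and so satisfies \eqref{eq:prices}.
\end{proof}

\subsection{Bounding the number of descending walks}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Take $Z$ and $p$ from Lemma~\ref{lem:prices}. Divide the cells of each side into at most $2K+1$ \emph{classes} according to the value of $\lfloor 2p(C)\rfloor$. The first $r$ cells of a class in the order of labels are its \emph{leaders}; if the class has fewer than $r$ cells, then all of them are leaders. A cell is \emph{exceptional} if it is a leader, or if some class of the opposite side has $r$ leaders and the cell points to none of them. By Claim~\ref{cl:hit}, the number of exceptional cells on each side is at most
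\[2r(2K+1)\leq \frac{r^2}{8q}.\]
Let $\mu'$ consist of the edges of $\mu$ that have no endpoint in $Z$ or in an exceptional cell.

We first estimate $|\mu'|$. Recall that $\mu$ is maximal. If some $u\in U$ is unsaturated, then all unsaturated agents of $W$ are partners of $u$, so there are at most $q$ of them. In any case $|\mu|\geq qn/2-q^2$. Thus, for sufficiently large $t$,
\[|\mu'|\geq \frac{qn}{2}-q^2-q\Big(z+\frac{n}{8q}\Big)\geq\frac{(q-1)n}{2}.\]

Let $u$ and $v$ be adjacent in $\mu'$, with the edge oriented either way. The cell of $u$ is not a leader, so its class has $r$ leaders, all of which precede it. The cell of $v$ is not exceptional, so $v$ points to one of these leaders. Denote this leader by $C(u,v)$. It has two properties:
\begin{itemize}
\item[(a)] $p(C(u,v))\leq p(u)+1/2$;
\item[(b)] $v$ strictly prefers $C(u,v)$ to the cell of $u$, and to the cell of every $w$ for which $uvw$ is a descending walk.
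\end{itemize}
Property (a) holds by the definition of classes. For (b), note that $v$ prefers $C(u,v)$ to all cells with a later label and to all cells that $v$ does not point to. This covers the cell of $u$ and case (D1). In case (D2), the cell of $w$ is no better for $v$ than that of $u$.

For a nonempty set $F\subseteq\mu'(v)$, let $g_v(F)$ be $p(v)$ plus the least price of a cell that $v$ strictly prefers to the cells of all its partners in $F$. Such a cell exists, by (b) applied to the best edge of $F$. Set $g_v(\emptyset)=0$. For nonempty $F$, we have $g_v(F)=\max_{e\in F}g_v(\{e\})\geq 0$. Choosing the cheapest possible $\tau$ in Lemma~\ref{lem:prices} gives
\begin{equation}\label{eq:g}
\sum_{vw\in D}\big(1+p(v)+p(w)\big)\leq\sum_v g_v(D(v))\qquad\text{for all }D\subseteq\mu'\text{ with }|D|\leq s.
\end{equation}

Suppose for contradiction that at least $s$ descending walks of $\mu'$ begin with $v_0v_1$. Choose $s$ shortest ones and add the one-vertex walk $v_0$. These walks are the nodes of a tree $T$ with $s$ edges, rooted at $v_0$, in which the parent of a walk is obtained by deleting its last vertex. Map each node $\omega$ to its last vertex $\phi(\omega)$. This maps the edges of $T$ to edges of $\mu'$. Since descending walks never backtrack, the edges at a node $\omega$ have distinct images. Let $F_\omega\subseteq\mu'(\phi(\omega))$ be the set of these images.

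Let $\omega^-$ be the parent of $\omega$, except that for the root we let $\omega^-$ be its only child. Properties (a) and (b) imply
\begin{equation}\label{eq:node}
g_{\phi(\omega)}(F_\omega)\leq p(\phi(\omega))+p(\phi(\omega^-))+1/2.
\end{equation}

Different edges of $T$ may have the same image, so we cannot apply \eqref{eq:g} to $T$ directly. Let $x_e$ be the number of edges of $T$ mapped to $e$, and put $D_i=\{\,e\in\mu':x_e\geq i\,\}$ for $i\geq 1$. We claim that every agent $v$ satisfies
\begin{equation}\label{eq:fold}
\sum_{i\geq 1}g_v(D_i(v))\leq\sum_{\omega:\,\phi(\omega)=v}g_v(F_\omega).
\end{equation}
To see this, fix $\theta\geq 0$ and let $E_\theta=\{\,e\in\mu'(v):g_v(\{e\})>\theta\,\}$. The number of terms greater than $\theta$ on the left is $\max_{e\in E_\theta}x_e$, or zero if $E_\theta$ is empty. Each $e\in\mu'(v)$ belongs to exactly $x_e$ of the sets $F_\omega$ with $\phi(\omega)=v$. So at least as many terms on the right are greater than $\theta$. Integrating over $\theta$ proves \eqref{eq:fold}.

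Each $D_i$ has at most $s$ edges. We sum \eqref{eq:g} over these sets, and then use \eqref{eq:fold} and \eqref{eq:node}. Writing $P=\sum_{vw\in\mu'}x_{vw}(p(v)+p(w))$, we obtain
\[s+P\leq\sum_{\omega}\Big(p(\phi(\omega))+p(\phi(\omega^-))+\frac12\Big)=P+p(v_0)+p(v_1)+\frac{s+1}{2}.\]
The equality holds because the pairs $\omega\omega^-$ list the edge at the root twice and every other edge of $T$ once. As prices are at most $K$, it follows that $s\leq 4K+1$, contrary to the choice of $s$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

We now prove Theorem~\ref{thm:upper}. In Example~\ref{ex:stable}, almost every agent can use one place to obtain a better partner and pass its other place on to the next agent. To limit such chains, we build the matching in phases, and let each agent choose at most one edge per phase.

Consider an instance with positive capacities $c$. A \emph{selection} consists of a set of agents, called \emph{hubs}, and at most one incident edge for each other agent, called its \emph{pick}. Hubs have no pick. An agent $w$ \emph{receives} the edge $vw$ if it is the pick of $v$. The same edge may be picked by both endpoints. We require the following conditions.
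\begin{itemize}
\item[(S1)] Every hub $w$ receives exactly $c(w)$ edges, and every other agent $w$ receives fewer than $c(w)$ edges.
\item[(S2)] Let $e=vw$ be an edge, where $v$ is not a hub. If $v$ has no pick or prefers $e$ to its pick, then $w$ is a hub and prefers all edges it receives to $e$.
\end{itemize}
By (S1), the picks form an edge set that respects the capacities $c$.

\begin{lemma}\label{lem:selection}
A selection exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $X$ be a set of agents on one side. Run the many-to-one deferred acceptance algorithm \cite{GS62} in which the agents of $X$ propose, each seeking a single partner, and every agent $w$ of the other side has capacity $c(w)$. Let $\full(X)$ be the set of agents of the other side whose capacity is filled. The outcome of this algorithm is stable and does not depend on the order of the proposals \cite{GI89}. If $X\subseteq X'$, we can therefore begin the run for $X'$ with the run for $X$. An agent that is full stays full, so $\full(X)\subseteq\full(X')$.

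It follows that $X\mapsto U\setminus\full(W\setminus\full(X))$ is a monotone map on the subsets of $U$. Iterating it from the empty set, we reach a fixed point $X$ within $|U|$ steps. Put $Y=W\setminus\full(X)$, so that $X=U\setminus\full(Y)$. Let the hubs be the agents outside $X\cup Y$, and take the picks from the runs for $X$ and for $Y$. The hubs are exactly the members of $\full(X)\cup\full(Y)$, which gives (S1). Condition (S2) is the stability of the two outcomes.
\end{proof}

The algorithm starts with $\mu=\emptyset$ and with all agents \emph{active}. Its phases are numbered \emph{downwards}, as $j=q,q-1,\dots,1$, and it stops when no agent is active. Phase $j$ is as follows.
\begin{enumerate}
\item Find a selection in the instance formed by the active agents, the edges of $E\setminus\mu$ between them, and the capacities $c(v)=b(v)-|\mu(v)|$.
\item Add all picks to $\mu$.
\item Deactivate every active agent that is now saturated or had no pick in this phase.
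\end{enumerate}
An agent that stays active has gained an edge. Hence $1\leq c(v)\leq j$ in phase $j$, and nobody is active after phase $1$. Every phase except possibly the last adds an edge, so the running time is polynomial even if $q$ is part of the input.

Let $\mu$ be the output. Define $T_0=2$ and $T_j=(2j+1)T_{j-1}$ for $j\geq 1$. We bound the unpopularity factor of $\mu$ with the following certificate.

\begin{lemma}\label{lem:certificate}
There are nonnegative numbers $\pi(v)$ for all agents $v$ and $\gamma_v(e)$ for all $e\in\mu(v)$ such that, with
\[\beta_v(e)=1+\sum_{e'\in\mu(v):\ e\succ_v e'}\gamma_v(e')\qquad(e\in E(v)\setminus\mu),\]
the following hold:
\begin{itemize}
\item[(i)] $\pi(v)=0$ if $v$ is unsaturated;
\item[(ii)] $\sum_{e\in\mu(v)}\gamma_v(e)\leq T_q-2$ for every agent $v$;
\item[(iii)] $\gamma_v(e)+\gamma_w(e)\geq\pi(v)+\pi(w)$ for every $e=vw\in\mu$;
\item[(iv)] $\beta_v(e)+\beta_w(e)\leq\pi(v)+\pi(w)$ for every $e=vw\in E\setminus\mu$.
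\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu$ be a $b$-matching. By (i), we have $\sum_v\pi(v)|\nu(v)|\leq\sum_v\pi(v)|\mu(v)|$. Cancelling the common edges and applying (iii) and (iv), we get
\[\sum_v\Big(\sum_{e\in\nu(v)\setminus\mu}\beta_v(e)-\sum_{e\in\mu(v)\setminus\nu}\gamma_v(e)\Big)\leq 0.\]
A winner has a new edge that is better than all its lost edges, so its term is at least $1$. The term of a loser is at least $-(T_q-2)$ by (ii), and all other terms vanish. Hence
\[\unpop(\mu)\leq T_q-2<2\prod_{j=1}^q(2j+1).\]
By the inequality of arithmetic and geometric means, the right side is at most $2(q+2)^q\leq 2e^2q^q<15q^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Let $v$ be deactivated in phase $j$. Set $\pi(v)=T_j$ if $v$ is a hub in that phase, $\pi(v)=T_{j-1}$ if it becomes saturated without being a hub, and $\pi(v)=0$ otherwise. Then (i) holds. Note that an agent which is active but not a hub in phase $j$ has $\pi(v)\leq T_{j-1}$.

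For an edge $e\in\mu(v)$ added in phase $j$, set
\[\gamma_v(e)=\begin{cases}
2jT_{j-1}&\text{if $e$ is the pick of $v$,}\\
2T_{j-1}&\text{if $v$ is a hub in phase $j$,}\\
0&\text{otherwise.}
\end{cases}\]
A hub receives at most $j$ edges in phase $j$. So the values $\gamma_v$ assigned in phase $j$ add up to at most $2jT_{j-1}=T_j-T_{j-1}$ for every $v$. Those assigned in phases $j,j-1,\dots,1$ therefore add up to at most $T_j-2$. In particular, (ii) holds.

For (iii), let $e=vw$ be the pick of $v$ in phase $j$. If $w$ is a hub in this phase, then $\gamma_v(e)+\gamma_w(e)=T_j+T_{j-1}\geq\pi(w)+\pi(v)$. Otherwise $\gamma_v(e)\geq 2T_{j-1}\geq\pi(v)+\pi(w)$.

For (iv), let $e=vw\notin\mu$, and let $j$ be the last phase in which both endpoints are active. In each earlier phase, neither endpoint was a hub, so by (S2) both had picks that they prefer to $e$. The other edges they obtained in those phases have value zero for them. Thus only phases $j,j-1,\dots,1$ contribute to $\beta_v(e)$ and $\beta_w(e)$, and both numbers are at most $T_j-1$. From now on, hubs and picks refer to phase $j$.

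Suppose first that some endpoint, say $v$, is not a hub and either has no pick or prefers $e$ to its pick. By (S2), the agent $w$ is a hub and $\beta_w(e)=1$. Hence $\beta_v(e)+\beta_w(e)\leq T_j=\pi(w)$.

In the remaining case, each endpoint that is not a hub has a pick that it prefers to $e$. Its value $\beta(e)$ is then at most $T_{j-1}-1$. There are three possibilities.
\begin{itemize}
\item Both endpoints are hubs. Then $\beta_v(e)+\beta_w(e)\leq 2T_j=\pi(v)+\pi(w)$.
\item Exactly one endpoint, say $w$, is a hub. Then $\beta_w(e)\leq 1+2jT_{j-1}$, and so $\beta_v(e)+\beta_w(e)\leq(2j+1)T_{j-1}=\pi(w)$.
\item Neither endpoint is a hub. One of them, say $w$, is deactivated in phase $j$. Since it has a pick, it becomes saturated, and $\pi(w)=T_{j-1}$. It obtains no further edges, so $\beta_w(e)=1$. Hence $\beta_v(e)+\beta_w(e)\leq T_{j-1}=\pi(w)$.
\end{itemize}
This proves (iv).
\end{proof}

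\begin{remark}
Csáji, Király and Yokoi \cite{CKY24} also consider weighting each vote by the capacity of the voter. All capacities are equal in Theorem~\ref{thm:lower}, so it holds unchanged for this rule. The bound in Theorem~\ref{thm:upper} increases by a factor of at most $q$. The worst case is therefore $q^{(1-o(1))q}$ for proportional voting as well.
\end{remark}

\section{Matroid constraints}\label{sec:matroid}

Suppose now that each agent $v$ has a matroid on $E(v)$ in place of a capacity. An edge set $\mu$ is \emph{feasible} if every $\mu(v)$ is independent, and the unpopularity factor is defined with respect to feasible sets. One might hope that Theorem~\ref{thm:upper} remains true with $q$ being the largest rank. However, the algorithm relies on a hub being able to give away the place that it would have used for its own pick. A partition matroid can forbid this.

\begin{proposition}\label{prop:matroid}
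Every instance with matroid constraints and $n$ agents has a feasible set with unpopularity factor at most $n-1$. For every positive multiple $n$ of four, there is an instance with $n$ agents, each having a partition matroid of rank two, in which every feasible set has factor at least $n/4-1$.
\end{proposition}
\begin{proof}
Number the agents. Choose a feasible set that is lexicographically best for the first agent, subject to this best for the second, and so on. In a comparison with any other feasible set, the first agent whose edges change is a loser. This gives the upper bound.

For the lower bound, take four groups $V_0,V_1,V_2,V_3$ of $m=n/4$ agents each, with subscripts read modulo four, and number the agents of each group from $1$ to $m$. The graph is complete bipartite between $V_0\cup V_2$ and $V_1\cup V_3$. An agent of $V_i$ may have at most one partner in $V_{i+1}$ and at most one in $V_{i-1}$. It prefers all of $V_{i+1}$ to all of $V_{i-1}$, and prefers smaller numbers within a group.

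A feasible set with a finite factor is maximal, so it consists of a perfect matching between $V_i$ and $V_{i+1}$ for each $i$. For all $i$ and $j$, move the agent of $V_i$ that is matched to agent $j$ of $V_{i+1}$ to agent $j-1$ of $V_{i+1}$, where $0$ stands for $m$. The result is feasible. All but four agents obtain a partner better than both their previous ones, so the factor is at least $(n-4)/4$.
\end{proof}

\section{Conclusion}

We have shown that the non-existence of lexicographically popular $b$-matchings can be repaired by requiring a supermajority that depends only on the largest capacity $q$, and that the required ratio is $q^{(1-o(1))q}$. The ratio drops to $q$ in many-to-one markets, while under matroid constraints it cannot be bounded in terms of the ranks.

Our bounds place $f(q)^{1/q}$ between $\Omega(q/\log q)$ and $O(q)$, and we do not know its exact order. For small capacities the picture is also incomplete: Proposition~\ref{prop:hr} and the proof of Theorem~\ref{thm:upper} give only $2\leq f(2)\leq 28$. Finally, the instances in Theorem~\ref{thm:lower} have a very large number of agents, which we did not try to optimize. It remains open how the worst-case factor of $b$-matchings grows with the number of agents when the capacities are unrestricted.

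\end{document}
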